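# Model Selection for Nonnegative Factorizations of Arbitrary Order in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint law of $F$ features, each taking $q$ values, is a nonnegative tensor of order $F$. A nonnegative factorization of this tensor is a latent class model, and for $F=2$ it is a nonnegative matrix factorization (NMF). We study how to choose the number of components from samples, without rank, separability or moment conditions. Let $K$ be the least number of components that achieves Hellinger error $\epsilon$, and let $\bar K\ge K$ be given. Our algorithm returns an integer $\hat K\le K$ and a nonnegative factorization with at most $\lceil\hat K/\epsilon^2\rceil$ components and error $O(\epsilon)$. It runs in time $(Fq)^{O(\log^2(\bar K/\epsilon)/\epsilon^2)}$, although the tensor has $q^F$ entries. The best earlier general bound that we know of has exponent $O(K^2)$, even for binary features. The first stage of the algorithm estimates the tensor in time $(Fq)^{O(\log(\bar K/\epsilon))}$, and for fixed $\epsilon$ this exponent is optimal among statistical query algorithms. If the components are pairwise separated at a logarithmic scale, the first stage also determines their exact number.

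## I. Introduction

Suppose that the columns of a data matrix $\mathbf V\in[q]^{F\times N}$ are independent samples from a law $P$ on $[q]^F$. A nonnegative factorization of $P$ with $K$ components is an approximation
$$P\approx\sum_{k=1}^K\lambda_k\mu_k,\qquad \mu_k=\mu_{k,1}\otimes\cdots\otimes\mu_{k,F},\tag{1}$$
where $(\lambda_k)$ and all the $\mu_{k,f}$ are probability vectors. For $F=2$, this is NMF of a $q\times q$ co-occurrence matrix. Larger $F$ gives latent class models, single-topic document models and, after quantization, Gaussian mixtures with diagonal covariances. Most algorithms for (1) take $K$ as an input.

Practical rules for choosing $K$, such as relevance determination [2], have no worst-case guarantee. Liu [1] obtained a guarantee for NMF by solving a convex program built from a cumulant tensor. That result assumes independent sources with nonzero kurtosis, a dictionary of full column rank and an irrepresentability condition. Liu observed that the available guarantees need restrictive generative assumptions, and proposed extending the analysis to other latent variable models.

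Without such assumptions the problem is much harder. The number of components can exceed the rank of every flattening, and exact NMF is NP-hard [3]. The approximation algorithm of Arora et al. [4] for general matrices takes time exponential in $K$. When $F$ is large, (1) is the problem of learning mixtures of product distributions, which goes back to [5]. For $q=2$, Feldman, O'Donnell and Servedio [6] solved it in time $(F/\epsilon)^{O(K^3)}$. Chen and Moitra [7] reduced the exponent to $O(K^2)$, and obtained the exponent $O(\log K)$ for mixtures of subcubes, in both cases up to a factor depending on $K$. The identification algorithm of [8] assumes separated features and is also exponential in $K$. Quasi-polynomial and, in some regimes, polynomial bounds are known for spherical Gaussian components [9]–[11].

### A. Main Contributions

Let $K_\epsilon(P)$ be the least $K$ for which (1) holds with Hellinger error at most $\epsilon$. In our main theorem, the only assumption on $P$ is that $K_\epsilon(P)\le\bar K$ for a given $\bar K$.

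1. We compute $\hat K$ such that
$$\hat K\le K_\epsilon(P),\qquad K_{C\epsilon}(P)\le\lceil\hat K/\epsilon^2\rceil,$$
together with a factorization that witnesses the second inequality (Theorem 10). Here $C$ is an absolute constant. For fixed $\epsilon$, the exponent of the running time is $O(\log^2\bar K)$ for all $F$ and $q$.
2. We estimate $P$ itself with exponent $O(\log(\bar K/\epsilon))$. A standard parity argument shows that statistical query algorithms need exponent $\Omega(\log\bar K)$, even for a crude estimate of the number of components (Proposition 12).
3. Under pairwise separation, we find the exact number of components (Theorem 11).

The algorithms of [6], [7] return exactly $K$ components, and for fixed $K$ they are polynomial in $1/\epsilon$. We give up these two properties in exchange for an exponentially smaller exponent. Our model also differs from that of [1]: we count the terms in a factorization of the law of the data, whereas [1] counts continuous independent sources.

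The proof has two parts. Section II shows that the successive predictions of a density estimate along one sample form a product distribution with substantial overlap with a component. Adding one feature at a time then confines all relevant components to explicit spaces of quasi-polynomial dimension. Section III solves a convex program for several copies of a sample in these spaces and rounds its solution.

Several ingredients come from earlier work. A sweep over coordinates with low-weight truncation appears in the quantum algorithm of Bakshi et al. [12], which uses measurements unavailable for classical samples. Centers are updated from a previous estimate in [11]. The inequality in Lemma 1 is standard in Bayesian prediction [13]. Lemma 3 uses the gradient condition for mixture likelihoods [14], and the robustness of likelihood on convex models is discussed in [15]. Our counting constraint adapts the self-scaled bound of Fawzi and Parrilo [16]. The rounding combines conditioning as in [17], [18], the product test of Harrow and Montanaro [19], and sampling of components as in [20].

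### B. Notations

We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$ and $u\wedge v=\min\{u,v\}$. Functions on finite sets are treated as vectors, and $\|\cdot\|$ is the Euclidean or spectral norm. A *product* is a product probability distribution. For nonnegative functions $S,T$, let
$$d_H(S,T)=\|\sqrt S-\sqrt T\|,\qquad A(S,T)=\sum_x\sqrt{S(x)T(x)}.$$
We use the following standard facts.

- We have $d_H^2(S,T)\le\|S-T\|_1$ and $d_H^2(S,T)\le\sum(S-T)^2/T$.
- We have $d_H^2(\sum_iS_i,\sum_iT_i)\le\sum_id_H^2(S_i,T_i)$.
- For distributions, $d_H^2=2(1-A)$ and $\|S-T\|_1\le2d_H(S,T)$. The affinity $A$ is multiplicative on products and does not decrease under marginalization.
- Normalizing a nonzero vector at most doubles its distance from a unit vector.

For $u,v\ge0$, expanding the squares gives
$$u\le2\sqrt{uv}+(\sqrt u-\sqrt v)^2,\qquad (u-2v)_+\le2(\sqrt u-\sqrt v)^2.\tag{2}$$

Running times count operations on real numbers. We assume $q\ge2$ and $0<\epsilon\le1/4$, and we fix
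$$\tau=\frac{\epsilon}{\sqrt{\bar K}},\quad \theta=\frac{\tau^2}{8},\quad B=\frac{2\bar K}{\epsilon^2},\quad t=\Big\lceil\frac{1+\ln B}{\epsilon^2}\Big\rceil,$$
$$\delta=\frac{\theta}{t+1},\quad d=\Big\lceil2\log_2\frac{2}{\theta\delta}\Big\rceil,\quad J=\big\lceil64\tau^{-4}\ln(100\bar KF)\big\rceil.\tag{3}$$
Note that $d=O(\log(\bar K/\epsilon))$. All implied constants are absolute.

## II. Estimating the Tensor

In this section, we construct an estimate $\hat P$ of $P$. We also construct a few subspaces that nearly contain the square roots of the relevant components.

### A. Predictive Centers

For a distribution $S$ on $[q]^m$ and a point $y\in[q]^m$, define the *predictive center*
$$S^y=\bigotimes_{f=1}^mS(\,\cdot\mid y_1,\dots,y_{f-1}).$$
Its $f$-th factor is the conditional law of coordinate $f$. We take this law to be uniform when the conditioning event has probability zero.

**Lemma 1.** *Let $\mu$ be a product and let $a=A(\mu,S)$. Then*
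$$\sum_{y:\ \mu(y)S(y)>0}\frac{\sqrt{\mu(y)S(y)}}{A(\mu,S^y)}\le1.\tag{4}$$
*Moreover, for $y\sim S$,*
$$\Pr\{A(\mu,S^y)\ge a/2\}\ge a^2/4,\tag{5}$$
$$\mathbb E\,d_H^2(\mu,S^y)\le4d_H^2(\mu,S).\tag{6}$$

**Proof.** Let $a_f(y)$ be the affinity between $\mu_f$ and $S(\cdot\mid y_{<f})$, so that $A(\mu,S^y)=\prod_fa_f(y)$. When $a_f(y)>0$, the function
$$z\mapsto\sqrt{\mu_f(z)S(z\mid y_{<f})}\big/a_f(y)$$
is a probability vector depending only on $y_{<f}$. The summand of (4) is the product of these transition probabilities along $y$. This proves (4).

Put $w=\sqrt{\mu S}$, whose total mass is $a$, and let $\mathcal G$ be the event in (5). By (4), $w(\mathcal G^c)\le a/2$. Hence $a/2\le w(\mathcal G)\le\sqrt{S(\mathcal G)}$ by the Cauchy–Schwarz inequality, which proves (5).

Since $1-u\le1/u-1$ for $u>0$, (4) also gives $\sum_yw(y)(1-A(\mu,S^y))\le1-a$. By the first inequality in (2),
$$\mathbb E[1-A(\mu,S^y)]\le2(1-a)+d_H^2(\mu,S)=4(1-a).$$
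This is (6). ∎

For a product $\nu$ on $[q]^m$, extend each $b_{f,0}=\sqrt{\nu_f}$ to an orthonormal basis $b_{f,0},\dots,b_{f,q-1}$ of $\mathbb R^q$. Let $\mathcal H_\nu$ be the span of the orthonormal functions $\bigotimes_fb_{f,j_f}$ in which at most $d$ indices $j_f$ are nonzero. Its dimension $D$ does not depend on $\nu$, and
$$D\le(1+m(q-1))^d\le(Fq)^d.$$

**Lemma 2.** *If $\mu$ is a product and $\prod_{f<m}A(\mu_f,\nu_f)\ge\theta$, then $\mathcal H_\nu$ contains a unit vector $\psi$ with $\|\psi-\sqrt\mu\|\le\delta$.*

**Proof.** Put $a_f=A(\mu_f,\nu_f)$. The squared coefficients of $\sqrt\mu$ in the full product basis form a distribution on $(j_1,\dots,j_m)$. Under it, the indices are independent and $\Pr\{j_f=0\}=a_f^2$. Let $Z$ count the nonzero indices. The squared distance from $\sqrt\mu$ to $\mathcal H_\nu$ is
$$\Pr\{Z>d\}\le2^{-d-1}\,\mathbb E2^Z=2^{-d-1}\prod_f(2-a_f^2)\le2^{-d}\theta^{-2}\le\delta^2/4.$$
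Here we used $2-a_f^2\le a_f^{-2}$ for $f<m$, and $2-a_m^2\le2$. Take $\psi$ to be the normalized projection. ∎

### B. Fitting the Data

Let $\nu_1,\dots,\nu_J$ be strictly positive products on $[q]^m$, which we call centers. Write $\mathcal H_c=\mathcal H_{\nu_c}$, and let $\phi_c(x)\in\mathbb R^D$ list the values of its basis functions at $x$.

A *block state of order $n$* is a family $\rho=(\rho_1,\dots,\rho_J)$ of positive semidefinite matrices on $(\mathbb R^D)^{\otimes n}$ whose traces sum to one. By orthonormality, it defines a probability distribution
$$S_\rho(x_1,\dots,x_n)=\sum_c\Phi_c^T\rho_c\Phi_c,\qquad\Phi_c=\phi_c(x_1)\otimes\cdots\otimes\phi_c(x_n).\tag{7}$$
This is a linear combination of $JD^{2n}$ functions, each of which factors over all $mn$ coordinates. We can therefore evaluate its marginals and conditionals, and sample from them, in time $\mathrm{poly}(JD^n,n,F,q)$.

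**Lemma 3.** *Given samples from any law $T$ on $[q]^m$, we can compute a strictly positive distribution $\hat T$ of the form (7), with $n=1$, such that with probability at least $1-1/(100F)$,*
$$\sum_x\frac{T(x)\psi(x)^2}{\hat T(x)}\le1+\epsilon^2\quad\text{for all }c\text{ and all unit }\psi\in\mathcal H_c.\tag{8}$$
*The time and sample size are $\mathrm{poly}(JD,F,q,1/\epsilon)$.*

**Proof.** Put $\Lambda=JD$, $\gamma=\epsilon^2/8$ and $r(x)=\Lambda^{-1}\sum_c\|\phi_c(x)\|^2$. Then $r$ is a strictly positive distribution of the form (7), and $S_\rho\le\Lambda r$ for every $\rho$. We maintain
$$S=(1-\gamma)S_\rho+\gamma r,$$
starting from $S=r$.

In each iteration, use fresh samples to estimate all the matrices $\mathbb E_T[\phi_c\phi_c^T/S]$ to spectral error $\gamma$. The summands have norm at most $\Lambda/\gamma$, so polynomially many samples suffice by Hoeffding's inequality. If all estimated eigenvalues are at most $1+7\gamma$, return $S$, which satisfies (8).

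Otherwise an eigenvector gives a unit $\psi$ in some $\mathcal H_c$ with $\mathbb E_T[\psi^2/S]\ge1+6\gamma$. We also have $\mathbb E_T[S_\rho/S]\le(1-\gamma)^{-1}\le1+2\gamma$. Replace $S_\rho$ by $(1-\xi)S_\rho+\xi\psi^2$, where $\xi=\gamma^3/\Lambda^2$. This multiplies $S$ by $1+\xi Z$, where
$$Z=(1-\gamma)(\psi^2-S_\rho)/S,\qquad|Z|\le\Lambda/\gamma,\qquad\mathbb E_TZ\ge2\gamma.$$
Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the quantity $\mathbb E_T\ln(S/r)$ increases by at least $\gamma^4/\Lambda^2$. It starts at zero and never exceeds $\ln\Lambda$. So there are polynomially many iterations, and a union bound over them completes the proof. ∎

### C. Bounding the Distance between $P$ and $\hat P$

Let $P_m$ be the law of the first $m$ features. The *sweep* starts with $J$ copies of the uniform distribution on $[q]$ as centers. For $m=1,\dots,F$, it performs two steps.

1. Apply Lemma 3 to $P_m$ with the current centers, obtaining $\hat P_m$.
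2. If $m<F$, draw $J$ independent points $y\sim\hat P_m$. Replace the centers by the products $\hat P_m^{\,y}\otimes\mathrm{Unif}([q])$.

All centers remain strictly positive. The output consists of $\hat P=\hat P_F$ and the last spaces $\mathcal H_1,\dots,\mathcal H_J$.

**Lemma 4.** *Suppose that $K_\epsilon(P)\le\bar K$. The sweep uses $(Fq)^{O(\log(\bar K/\epsilon))}$ time and samples. With probability at least $0.98$, there are a number $K'\le K_\epsilon(P)$, a probability vector $(\lambda'_k)_{k\le K'}$, products $\mu_k$ and unit vectors $\psi_k\in\mathcal H_{c(k)}$ such that $\|\psi_k-\sqrt{\mu_k}\|\le\delta$ and*
$$d_H(P,\hat P)\le15\epsilon,\qquad d_H(\tilde L,\hat P)\le15\epsilon,\quad\text{where }\tilde L=\sum_k\lambda'_k\psi_k^2.\tag{9}$$

**Proof.** The cost follows from (3) and Lemma 3. Fix a mixture $L^*=\sum_k\lambda_k\mu_k$ with $K_\epsilon(P)$ terms and $d_H(P,L^*)\le\epsilon$.

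*Removing irrelevant components.* Call $k$ relevant if $A(\mu_k,P)\ge\tau$. Let $L^-$ be the sum of the other terms, and let $\beta$ be its mass. We have $A(L^-,P)\le\tau\sqrt{\bar K\beta}=\epsilon\sqrt\beta$. Multiply the inequality $\sqrt{L^-}\le\sqrt P+|\sqrt{L^*}-\sqrt P|$ by $\sqrt{L^-}$ and sum. This gives $\beta\le2\epsilon\sqrt\beta$, so $\sqrt\beta\le2\epsilon<1$ and $d_H(P,L^*-L^-)\le3\epsilon$. Hence the normalized mixture $L'=\sum\lambda'_k\mu_k$ of the relevant components satisfies $d_H(P,L')\le6\epsilon$.

*Tracking the relevant components.* Fix a relevant component, and let $\mu$ be its marginal on the first $m$ features. We show by induction that, at step $m$, some $\mathcal H_c$ contains a unit vector $\psi$ within $\delta$ of $\sqrt\mu$. For $m=1$, this follows from Lemma 2.

Suppose that the claim holds at step $m$. Since $A(\mu,P_m)\ge\tau$, Hölder's inequality gives
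$$\tau-\delta\le\sum\sqrt{P_m}\,|\psi|\le\Big(\sum\frac{P_m\psi^2}{\hat P_m}\Big)^{1/4}\Big(\sum|\psi|\sqrt{\hat P_m}\Big)^{1/2}\Big(\sum P_m\Big)^{1/4}.$$
Using (8) and $\delta\le\tau^2/8$, we obtain
$$A(\mu,\hat P_m)\ge(\tau-\delta)^2/\sqrt2-\delta\ge\tau^2/4.$$
By (5), each sampled point $y$ satisfies $A(\mu,\hat P_m^{\,y})\ge\theta$ with probability at least $\tau^4/64$. At least one of the $J$ points does so, except with probability $1/(100\bar KF)$. Lemma 2 then proves the claim at step $m+1$ with the same $\delta$, so the error does not accumulate.

The total failure probability, including that of Lemma 3, is at most $0.02$. Step $F$ supplies the vectors $\psi_k$.

*The final error.* We have $d_H(L',\tilde L)\le\delta$, so $d_H(P,\tilde L)\le7\epsilon$. Put $g=\sqrt{P\tilde L}$. Averaging (8) over the $\psi_k$ gives $\sum g^2/\hat P\le1+\epsilon^2$. Therefore
$$d_H^2(g,\hat P)\le\sum\frac{(g-\hat P)^2}{\hat P}\le\epsilon^2+2-2\sum g=\epsilon^2+d_H^2(P,\tilde L)\le50\epsilon^2.$$
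Pointwise, $g$ lies between $P$ and $\tilde L$, so it is within $7\epsilon$ of each. Since $7+\sqrt{50}<15$, (9) follows. ∎

## III. Counting and Recovering Components

The estimate $\hat P$ is a signed combination of many product functions. It does not yet provide a nonnegative factorization or a number of components. In this section we obtain both, without using further data. We condition throughout on the conclusion of Lemma 4.

### A. A Convex Program

Imagine drawing a component and then taking $t+1$ independent samples from it. Their joint law is unchanged if two samples exchange any set of features. The data do not determine this law, so we search for a law with the same properties.

Let $\rho$ be a block state of order $t+1$ whose blocks are invariant under conjugation by permutations of the tensor factors. Let $\sigma$ be a block state of order $t$. Write
$$R(x_0,\dots,x_t)=S_\rho(x_0,\dots,x_t),\qquad Q(x_1,\dots,x_t)=S_\sigma(x_1,\dots,x_t).$$
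Then $R$ is exchangeable. Denote its marginal on $x_0$ by $R^{(1)}$. For $I\subseteq[F]$, let $\pi_I$ exchange the features in $I$ between the first two arguments. With $I$ uniformly random, define
$$E_1=d_H^2(R^{(1)},\hat P),$$
$$E_2=\sum_{x,\omega}\big(R(x,\omega)-2K\hat P(x)Q(\omega)\big)_+,$$
$$E_3=\mathbb E_I\|R-R\circ\pi_I\|_1,$$
where $\omega=(x_1,\dots,x_t)$. For each $K\in[\bar K]$, we consider the convex program
$$\min_{\rho,\sigma}\ \mathcal E_K(\rho,\sigma):=E_1+E_2+E_3.\tag{10}$$
The three terms control, respectively, the fit, the number of components and their product structure.

**Lemma 5.** *For $K=K_\epsilon(P)$, the value of (10) is at most $676\epsilon^2$.*

**Proof.** Using the vectors of Lemma 4, take
$$R=\sum_k\lambda'_k(\psi_k^2)^{\otimes(t+1)},\qquad Q=\frac1{K'}\sum_k(\psi_k^2)^{\otimes t}.$$
These come from feasible block states: if $\psi_k=u_k^T\phi_{c(k)}$, we place the weighted tensor powers of $u_ku_k^T$ in block $c(k)$. Since $R^{(1)}=\tilde L$, we have $E_1\le225\epsilon^2$.

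Since $\lambda'_k\psi_k^2\le\tilde L$, we have $R(x,\omega)\le K\tilde L(x)Q(\omega)$. For $\tilde L(x)>0$, the summand of $E_2$ is therefore at most $R(x,\omega)(1-2\hat P(x)/\tilde L(x))_+$, and otherwise it is zero. By (2) and (9),
$$E_2\le\sum_x(\tilde L(x)-2\hat P(x))_+\le450\epsilon^2.$$

Finally, $R^\circ=\sum_k\lambda'_k\mu_k^{\otimes(t+1)}$ is invariant under every $\pi_I$, and $\|R-R^\circ\|_1\le2(t+1)\delta=2\theta$. Hence $E_3\le4\theta\le\epsilon^2$. ∎

The objective contains exponentially many summands. The next lemma replaces them by a sample.

**Lemma 6.** *In time $(Fq)^{O(dt)}$, we can compute a feasible pair $(\rho,\sigma)$ and a number $e_K$ such that, with probability at least $1-1/(100\bar K)$,*
$$\mathcal E_K(\rho,\sigma)-\epsilon^2\le e_K\le\min\mathcal E_K+2\epsilon^2.$$

**Proof.** Put $\Lambda=JD^{t+1}$. Let $R_*$ and $Q_*$ be the laws obtained when all blocks equal the same multiple of the identity. By (7),
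$$S_\rho\le\Lambda R_*,\qquad|S_\rho-S_{\rho'}|\le\Lambda\max_c\|\rho_c-\rho'_c\|\,R_*,$$
and the same bounds hold for $\sigma$ and $Q_*$.

Each $E_i$ has the form $\sum_zg(u(z),v(z))$, where for $E_3$ we include $I$ in $z$. The functions $u,v$ are nonnegative and affine in $(\rho,\sigma)$. The function $g$ is $(\sqrt u-\sqrt v)^2$, $(u-v)_+$ or $|u-v|$, so it is convex and homogeneous of degree one.

Evaluate $u$ and $v$ at $(R_*,Q_*)$, normalize them, and let $p$ be the average of the two resulting distributions. We can evaluate and sample $p$, and
$$E_i=\mathbb E_{z\sim p}\ g\big(u(z)/p(z),\,v(z)/p(z)\big).$$
Both ratios lie in $[0,4K\Lambda]$ and are $4K\Lambda$-Lipschitz in the blocks. On this range, $g$ is Hölder continuous with exponent $1/2$ and constant $O(\sqrt{K\Lambda})$.

There are at most $2\Lambda^2$ parameters. A net of mesh $1/\mathrm{poly}(K\Lambda/\epsilon)$ therefore has logarithmic size $\mathrm{poly}(K\Lambda/\epsilon)$. By Hoeffding's inequality on this net, $\mathrm{poly}(\bar K\Lambda/\epsilon)$ draws give an empirical objective that is uniformly within $\epsilon^2$ of $\mathcal E_K$.

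Minimizing the empirical objective is a semidefinite program, because $w\le\sqrt{uv}$ is expressed by a $2\times2$ matrix inequality. The set of feasible pairs is bounded, and within its affine hull it contains a ball of radius $1/\Lambda$. We can thus solve the program to additive error $\epsilon^2$ in polynomial time. Let $e_K$ be the empirical value of the solution. ∎

### B. Lemmas for Rounding

We use the soundness of the product test. Its constant does not depend on the number of factors.

**Lemma 7** ([19, Theorem 1]). *There is an absolute constant $C_0$ with the following property. For every unit vector $\psi\in(\mathbb C^q)^{\otimes F}$, there is a unit vector $\varphi=\varphi_1\otimes\cdots\otimes\varphi_F$ such that*
$$1-|\langle\psi,\varphi\rangle|^2\le C_0\big(1-\mathbb E_I\langle\psi\otimes\psi,(\psi\otimes\psi)\circ\pi_I\rangle\big).$$

The expectation is the acceptance probability of the test. Let $S$ be a distribution, take $\psi=\sqrt S$, and let $\mu=|\varphi|^2$. Then $\mu$ is a product with $A(S,\mu)\ge|\langle\psi,\varphi\rangle|$. Together with (6) and the triangle inequality, Lemma 7 gives
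$$\mathbb E_{y\sim S}\,d_H^2(S,S^y)\le9d_H^2(S,\mu)\le9C_0\,\mathbb E_I\,d_H^2\big(S\otimes S,(S\otimes S)\circ\pi_I\big).\tag{11}$$

For the rest of this section, fix $K\le\bar K$ and a feasible pair with
$$\mathcal E_K(\rho,\sigma)\le680\epsilon^2.\tag{12}$$
Let $(X_0,\dots,X_t)\sim R$. For $\omega=(x_1,\dots,x_s)$, denote the corresponding marginals by $R_s(x_0,\omega)$, $R_s(\omega)$ and $Q_s(\omega)$. Let $R_\omega$ be the law of $X_0$ given $(X_1,\dots,X_s)=\omega$.

**Lemma 8.** *Draw $s$ uniformly from $\{0,\dots,t-1\}$, then $\omega\sim R_s$, and then $y\sim R_\omega$. We have*
$$\mathbb E\,d_H^2(R_\omega,R_\omega^{\,y})=O(\epsilon^2).$$

**Proof.** Draw $x\sim\hat P$ independently of the $X_i$, and put
$$U_s=R_{(X_1,\dots,X_s)}(x)/\hat P(x),\qquad0\le s\le t.$$
This is a nonnegative martingale with mean one. We have
$$\mathbb E(U_t-B)_+=\sum_{x,\omega}\big(R(x,\omega)-B\hat P(x)R_t(\omega)\big)_+.$$
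The terms with $BR_t(\omega)\ge2KQ(\omega)$ contribute at most $E_2$. The other terms have $R_t(\omega)<\epsilon^2Q(\omega)$ and contribute at most $\epsilon^2$. By Jensen's inequality,
$$\mathbb E(U_s-B)_+\le E_2+\epsilon^2\quad\text{for every }s.\tag{13}$$

Let $\Psi(u)=u\ln u$ on $[0,B]$, and continue $\Psi$ linearly with slope $1+\ln B$. It is convex, $\mathbb E\Psi(U_0)\ge0$, and $\mathbb E\Psi(U_t)\le1+\ln B$. Write $\bar u=u\wedge B$. Since $\Psi''(z)=z^{-1}\mathbf 1\{z<B\}$, Taylor's formula gives, for $v>0$,
$$\Psi(u)-\Psi(v)-\Psi'(v)(u-v)\ge\bar u\ln(\bar u/\bar v)-\bar u+\bar v\ge(\sqrt{\bar u}-\sqrt{\bar v})^2.$$
Apply this with $u=U_{s+1}$ and $v=U_s$, noting that $U_s=0$ forces $U_{s+1}=0$. The linear term has mean zero. Summing over $s$ yields
$$\frac1t\sum_{s<t}\mathbb E\Big(\sqrt{\bar U_{s+1}}-\sqrt{\bar U_s}\Big)^2\le\frac{1+\ln B}{t}\le\epsilon^2.$$
Since $0\le\sqrt u-\sqrt{\bar u}\le\sqrt{(u-B)_+}$, (13) allows us to remove the truncation:
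$$\frac1t\sum_{s<t}\mathbb E\big(\sqrt{U_{s+1}}-\sqrt{U_s}\big)^2\le3\epsilon^2+6(E_2+\epsilon^2).\tag{14}$$

Let $T_\omega$ be the conditional law of $(X_0,X_{s+1})$ given $\omega$. By exchangeability, both of its marginals equal $R_\omega$. The left side of (14) is therefore exactly $\mathbb E\,d_H^2(T_\omega,R_\omega\otimes R_\omega)$. Exchangeability and marginalization also give
$$\mathbb E\,d_H^2(T_\omega,T_\omega\circ\pi_I)\le\mathbb E\|T_\omega-T_\omega\circ\pi_I\|_1\le E_3.$$
By the triangle inequality and (12),
$$\mathbb E\,d_H^2\big(R_\omega\otimes R_\omega,(R_\omega\otimes R_\omega)\circ\pi_I\big)=O(\epsilon^2).$$
Now apply (11) with $S=R_\omega$. ∎

The *rounding* proceeds as follows. Draw $s$ as in Lemma 8, and put $M=\lceil K/\epsilon^2\rceil$. Independently for $i\in[M]$, draw $\omega_i\sim Q_s$ and $y_i\sim R_{\omega_i}$. Set
$$L=\sum_{i=1}^Mw_iR_{\omega_i}^{\,y_i},\qquad w_i=\frac{R_s(\omega_i)}{MQ_s(\omega_i)},\tag{15}$$
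omitting the terms with $w_i=0$. Every term is a nonnegative multiple of a product.

**Lemma 9.** *We have $\mathbb E\,d_H^2(\hat P,L)=O(\epsilon^2)$.*

**Proof.** Let $\tilde R=\sum_iw_iR_{\omega_i}$. The weights convert sampling from $Q_s$ into sampling from $R_s$, restricted to the support of $Q_s$. Hence Lemma 8 gives
$$\mathbb E\,d_H^2(\tilde R,L)\le\sum_i\mathbb E\big[w_i\,d_H^2(R_{\omega_i},R_{\omega_i}^{\,y_i})\big]=O(\epsilon^2).$$

Now fix $s$, and define
$$G(x,\omega)=R_s(x,\omega)\wedge2K\hat P(x)Q_s(\omega),$$
$$\bar G(x)=\sum_\omega G(x,\omega),\qquad\tilde G(x)=\frac1M\sum_i\frac{G(x,\omega_i)}{Q_s(\omega_i)}.$$
Marginalization does not increase $E_2$, so $\sum_{x,\omega}(R_s-G)\le E_2$. Since $\bar G\le R^{(1)}$ and $\tilde G\le\tilde R$, it follows that
$$d_H^2(R^{(1)},\bar G)\le E_2,\qquad\mathbb E\,d_H^2(\tilde G,\tilde R)\le E_2.$$
The variable $\tilde G(x)$ is an average of $M$ independent variables in $[0,2K\hat P(x)]$ with mean $\bar G(x)$. Therefore
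$$\mathbb E\,d_H^2(\bar G,\tilde G)\le\sum_{x:\ \bar G(x)>0}\frac{\operatorname{Var}\tilde G(x)}{\bar G(x)}\le\frac{2K}{M}\le2\epsilon^2.$$
Finally, $d_H^2(\hat P,R^{(1)})=E_1$. The triangle inequality along $\hat P,R^{(1)},\bar G,\tilde G,\tilde R,L$ completes the proof. ∎

## IV. The Main Theorem

**Theorem 10.** *There is an absolute constant $C$ with the following property. Let $P$ be any distribution on $[q]^F$, let $0<\epsilon\le1/4$, and suppose that $K_\epsilon(P)\le\bar K$. Given*
$$N=(Fq)^{O(\log(\bar K/\epsilon))}$$
*samples, Algorithm 1 has the following guarantees with probability at least $0.9$.*

1. *In time $(Fq)^{O(\log(\bar K/\epsilon))}$, it computes a distribution $\hat P$ with $d_H(P,\hat P)\le15\epsilon$. This distribution can be evaluated and sampled within the same time bound.*
2. *In time $(Fq)^{O(\log^2(\bar K/\epsilon)/\epsilon^2)}$, it computes an integer $\hat K\le K_\epsilon(P)$ and a mixture $\hat L$ of at most $\lceil\hat K/\epsilon^2\rceil$ products with*
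$$d_H(P,\hat L)\le C\epsilon.$$

*In particular, $K_{C\epsilon}(P)\le\lceil\hat K/\epsilon^2\rceil$ and $\|P-\hat L\|_1\le2C\epsilon$.*

The theorem does not require an exact factorization, an identifiable model or a lower bound on the weights.

> **Algorithm 1:** Model selection for nonnegative factorizations of arbitrary order
>
> **Input:** Data matrix $\mathbf V\in[q]^{F\times N}$, upper bound $\bar K$, tolerance $\epsilon$
>
> **Output:** The estimates $\hat P$, $\hat K$ and $\hat L$
>
> 1. Compute $\hat P$ and $\mathcal H_1,\dots,\mathcal H_J$ by the sweep of Section II-C.
> 2. For each $K\in[\bar K]$, solve (10) as in Lemma 6.
> 3. Let $\hat K$ be the least $K$ with $e_K\le678\epsilon^2$. Report failure if there is none.
> 4. Round the solution for $\hat K$ by (15), and set $\hat L=L/\|L\|_1$. If $L=0$, use the uniform distribution.

### A. The Proof of Theorem 10

Lemma 4 proves the first statement and the bound on $N$, since only Step 1 reads the data. Its conclusion and all $\bar K$ applications of Lemma 6 hold together with probability at least $0.97$. We condition on these events.

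For $K=K_\epsilon(P)$, Lemmas 5 and 6 give $e_K\le678\epsilon^2$. Thus $\hat K$ exists and $\hat K\le K_\epsilon(P)$. By Lemma 6 again, the pair computed for $\hat K$ satisfies (12).

Lemma 9 and (9) now give $\mathbb E\,d_H^2(P,L)=O(\epsilon^2)$. By Markov's inequality, $d_H(P,L)=O(\epsilon)$ with probability at least $0.99$. Passing from $L$ to $\hat L$ at most doubles this distance, also when $L=0$.

The mixture (15) has at most $\lceil\hat K/\epsilon^2\rceil$ terms. Steps 2–4 take time $(Fq)^{O(dt)}$, and $dt=O(\log^2(\bar K/\epsilon)/\epsilon^2)$ by (3). ∎

## V. Exact Selection and a Lower Bound

### A. Separated Components

For two products, define the metric
$$\Delta(\mu,\nu)=\Big(\sum_{f=1}^Fd_H^2(\mu_f,\nu_f)\Big)^{1/2}.$$
Since $1-a\le-\ln a$, we have $\Delta(\mu,\nu)^2\le2\ln(1/A(\mu,\nu))$.

**Theorem 11.** *There is an absolute constant $C_1$ with the following property. Let $P=\sum_{k=1}^K\lambda_k\mu_k$ be a mixture of products whose weights are at least a given $\lambda\le1/2$. Suppose that*
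$$\Delta(\mu_k,\mu_l)^2\ge C_1\ln(1/\lambda)\quad\text{for all }k\ne l.$$
*Then $K$ can be determined exactly, with probability at least $0.9$, using $(Fq)^{O(\log(1/\lambda))}$ time and samples.*

**Proof.** Put
$$n=\Big\lceil\frac{16}{\lambda}\ln\frac{100}{\lambda}\Big\rceil,\qquad\eta=\frac{\sqrt\lambda}{400n},\qquad\varrho=\sqrt{2\ln(1/\eta)}.$$
Run the sweep with $\bar K=\lfloor1/\lambda\rfloor$ and $\epsilon=1/(300\sqrt n)$. With probability at least $0.98$, we obtain $d_H^2(P,\hat P)\le1/(400n)$. Draw $n$ points $y\sim\hat P$ and form their predictive centers.

For each $k$, we have $A(\mu_k,\hat P)\ge\sqrt\lambda-d_H(P,\hat P)\ge\sqrt\lambda/2$. By (5), each center has affinity at least $\eta$ with $\mu_k$ with probability at least $\lambda/16$. So, except with probability $0.01$, every component has a center within $\Delta$-distance $\varrho$.

Let $\mathcal B$ be the set of $y$ such that $A(\mu_k,\hat P^{\,y})<\eta$ for every $k$. By (4),
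$$\sum_{y\in\mathcal B}\sqrt{P(y)\hat P(y)}\le\eta\sum_k\sqrt{\lambda_k}\le\eta/\sqrt\lambda.$$
Hence (2) gives $\hat P(\mathcal B)\le3/(400n)$. So, except with probability $0.01$, every center is within $\varrho$ of some component.

Since $\varrho^2=O(\ln(1/\lambda))$, a large enough $C_1$ makes the components more than $4\varrho$ apart. Two centers are then within $2\varrho$ of each other exactly when they are near the same component. This relation has $K$ classes, which we count. ∎

Quasi-polynomial clustering with separation of order $\sqrt{\log K}$ is known for Gaussian and related mixtures [21], [22], where separation is measured between means. Theorem 11 allows arbitrary unknown feature laws, and the components may all have the same mean.

### B. The Exponent Cannot Be Constant

A statistical query algorithm [23] accesses $P$ only through expectations of $[-1,1]$-valued functions, answered within a tolerance $\xi$. Algorithm 1 is of this type, because it uses the data only in Lemma 3. The following is the usual parity argument (cf. [6], [7], [23]), adapted to model selection.

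**Proposition 12.** *Let $q=2$ and $K=2^{k-1}$, where $3\le k\le F$. Consider a statistical query algorithm that distinguishes, with probability at least $2/3$, the uniform distribution from every $P$ satisfying*
$$K_0(P)\le K,\qquad K_{1/20}(P)\ge K/2.$$
*If it makes $n$ queries of tolerance $\xi$, then $n/\xi^2\ge\binom Fk/3$.*

**Proof.** Identify the alphabet with $\{\pm1\}$. For $|I|=k$, let $\chi_I(x)=\prod_{f\in I}x_f$, and let $P_I$ be uniform on $\{\chi_I=1\}$. Conditioning on the features in $I$ shows that $K_0(P_I)\le K$.

Let $L$ be a mixture of products with $d_H(P_I,L)\le1/20$. Then $\mathbb E_L\chi_I\ge0.9$, so the components with $\mathbb E\chi_I\ge1/2$ have total weight at least $0.8$. If such a component has means $m_f$, its most likely pattern on $I$ has probability
$$\prod_{f\in I}\frac{1+|m_f|}{2}\ge\prod_{f\in I}|m_f|^{1/2}\ge0.7.$$
These patterns have total probability at least $0.56$ under $L$, and hence at least $0.51$ under $P_I$. Each has probability at most $1/K$ under $P_I$. So $L$ has at least $K/2$ components.

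For a query $g$, the expectations under $P_I$ and under the uniform law differ by the Fourier coefficient $\hat g(I)$. By Parseval's identity, at most $\xi^{-2}$ coefficients exceed $\xi$ in absolute value. Answer with the uniform expectation whenever that answer is valid. For a random $I$, the two transcripts then differ with probability at most $n\xi^{-2}/\binom Fk$, and this probability must be at least $1/3$. ∎

For $k\le\sqrt F$, the bound is $F^{\Omega(\log K)}$. An accurate density estimate also distinguishes $P_I$ from the uniform law. Thus, for a fixed small $\epsilon$, the first exponent in Theorem 10 is optimal among statistical query algorithms, and the second is within a factor $O(\log\bar K)$ of optimal.

## VI. Future Work

The main open question is whether the factorization can be computed with the same exponent $O(\log\bar K)$ as the density estimate. We also do not know whether the factor $\epsilon^{-2}$ in the number of components is necessary. Algorithm 1 establishes a complexity bound and has not been implemented. Predictive centers, however, can be computed from any autoregressive model, so the counting rule of Theorem 11 could be tested with a practical density estimator. Finally, it would be useful to allow noise that is correlated across features, as the cumulant approach of [1] does.

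## References

[1] Z. Liu, "Model selection for nonnegative matrix factorization by support union recovery," arXiv:1810.10078, 2018.

[2] V. Y. F. Tan and C. Févotte, "Automatic relevance determination in nonnegative matrix factorization with the β-divergence," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013.

[3] S. A. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM J. Optim.*, 2009.

[4] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization – provably," in *Proc. STOC*, 2012.

[5] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie, "On the learnability of discrete distributions," in *Proc. STOC*, 1994.

[6] J. Feldman, R. O'Donnell, and R. A. Servedio, "Learning mixtures of product distributions over discrete domains," *SIAM J. Comput.*, 2008.

[7] S. Chen and A. Moitra, "Beyond the low-degree algorithm: Mixtures of subcubes and their applications," in *Proc. STOC*, 2019.

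[8] S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, and L. J. Schulman, "Identification of mixtures of discrete product distributions in near-optimal sample and time complexity," in *Proc. COLT*, 2024.

[9] I. Diakonikolas and D. M. Kane, "Small covers for near-zero sets of polynomials and learning latent variable models," in *Proc. FOCS*, 2020.

[10] I. Diakonikolas and D. M. Kane, "Implicit high-order moment tensor estimation and learning latent variable models," arXiv:2411.15669, 2024.

[11] K. Gatmiry, J. Kelner, and H. Lee, "Learning mixtures of Gaussians using diffusion models," arXiv:2404.18869, 2024.

[12] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang, "Learning the closest product state," in *Proc. STOC*, 2025.

[13] M. Hutter and A. Muchnik, "On semimeasures predicting Martin-Löf random sequences," *Theoret. Comput. Sci.*, 2007.

[14] B. G. Lindsay, "The geometry of mixture likelihoods: A general theory," *Ann. Statist.*, 1983.

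[15] Y. Baraud and L. Birgé, "Rho-estimators revisited: General theory and applications," *Ann. Statist.*, 2018.

[16] H. Fawzi and P. A. Parrilo, "Self-scaled bounds for atomic cone ranks: Applications to nonnegative rank and cp-rank," *Math. Program.*, 2016.

[17] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[18] F. G. S. L. Brandão and A. W. Harrow, "Quantum de Finetti theorems under local measurements with applications," in *Proc. STOC*, 2013.

[19] A. W. Harrow and A. Montanaro, "Testing product states, quantum Merlin–Arthur games and tensor optimization," *J. ACM*, 2013.

[20] G. Braun, R. Jain, T. Lee, and S. Pokutta, "Information-theoretic approximations of the nonnegative rank," *Comput. Complexity*, 2017.

[21] S. B. Hopkins and J. Li, "Mixture models, robustness, and sum of squares proofs," in *Proc. STOC*, 2018.

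[22] P. K. Kothari, J. Steinhardt, and D. Steurer, "Robust moment estimation and improved clustering via sum of squares," in *Proc. STOC*, 2018.

[23] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, 1998.
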